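\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Square-Root Latent Dimension for Forward-Backward Representations via Stable Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forward-backward (FB) representation encodes each reward function by a vector $z\in\R^d$, which selects a pre-trained policy. Cetin, Touati and Ollivier let the backward features depend on $z$, so that the encoding solves a fixed-point equation. They proved that if the FB model is exact, every fixed point gives an optimal policy. This guarantee requires $d\ge N$, where $N$ is the number of reward directions that affect decisions ($N=\#S-1$ in a gridworld). Linear features already attain $d=N$.

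We extend their theorem by using the \emph{stability} of the fixed point. The new hypothesis contains theirs as a special case, and can be met in every finite environment with $d=O(\sqrt N)$.

The dimensions we obtain are sharp. Smooth features exist for which every generic reward has a stable fixed point, and every stable fixed point is exactly optimal, if and only if $d(d+3)/2\ge N$. To cover every reward, ties included, we allow semistable fixed points. The smallest dimension of our representations is then between $2\sqrt N-9$ and $2\sqrt N+5$, and fixed-point iteration finds the encoding. These results concern expressivity; we do not address training.
\end{abstract}

\section{Introduction}

The forward-backward framework \cite{TO21,TRO23} aims at a single model that returns an optimal policy for any reward given at test time. In its original form, a reward $r$ is encoded linearly as $z=\E[r(s)B(s)]\in\R^d$. Cetin, Touati and Ollivier \cite{CTO24} replaced this formula with the equation $z=\E[r(s)B(s,z)]$. Their main theorem says that, for an exact model, each solution gives an optimal policy, and that a solution exists when $B$ is auto-regressive.

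That theorem does not say how large $d$ must be. For the original model with state-action rewards, Zheng, Jayanth and Eysenbach \cite{ZJE26} showed that exactness forces $d\ge\#(S\times A)$. The universal approximation theorem of \cite{CTO24} uses one coordinate per state. In fact, under the hypotheses of \cite{CTO24}, dependence on $z$ cannot bring $d$ below the dimension $N$ that linear features need (Proposition~\ref{prop:first}).

Here we show that dependence on $z$ does give a quadratic saving, once the theorem distinguishes stable from unstable fixed points. Our contributions are as follows.

\begin{itemize}
\item We introduce \emph{second-order FB representations}, which model successor measures with both $B$ and its derivative in $z$. Their semistable fixed points give optimal policies (Theorem~\ref{thm:main}). This contains the main theorem of \cite{CTO24}. In finite environments the new hypothesis is also necessary at stable fixed points (Proposition~\ref{prop:converse}).

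\item We find the exact dimension needed for stable encodings in every finite environment: it is $\lceil(\sqrt{8N+9}-3)/2\rceil$ (Theorem~\ref{thm:generic}). In a $100\times100$ gridworld this is $140$, against $9999$ for linear or auto-regressive features. The lower bound holds for all continuously differentiable features. For any given prior on generic rewards, $\lceil N/d\rceil+1$ passes through $B$ suffice with high probability.

\item We keep the quantifier ``for every reward'' of \cite{CTO24} with $d\le2\sqrt N+5$, and prove that this is optimal for second-order representations up to an additive constant (Theorem~\ref{thm:all}).
\end{itemize}

\section{Preliminaries: Notation, Auto-Regressive FB}

\paragraph{Markov decision process, notation.}
Let $(S,A,P,\gamma)$ be a reward-free Markov decision process (MDP) with $0<\gamma<1$, and let $\rho$ be a probability distribution on $S$. Expectations $\E$ are over $s\sim\rho$. We call the MDP \emph{finite} if $S$ and $A$ are finite and $\rho$ has full support. Rewards are bounded measurable functions on $S$. For a policy $\pi$, set
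\[
M^\pi(s,a,X)=\sum_{t\ge1}\gamma^t\Pr(s_t\in X\mid s_0=s,a_0=a,\pi),\qquad
Q^\pi_r(s,a)=\int r(s')\,M^\pi(s,a,\dd s').
\]
We omit the term $r(s_0)$, which no action affects. Let $V^\pi_r(s)$ be the average of $Q^\pi_r(s,\cdot)$ under $\pi(s)$. The \emph{gap}
\[
\Delta^\pi_r(s,a)=V^\pi_r(s)-Q^\pi_r(s,a)
\]
is linear in $r$. By Bellman's criterion, $\pi$ is optimal for $r$ if and only if $\Delta^\pi_r\ge0$.

A reward is \emph{normalized} if $\E r=1$. Any reward can be normalized by adding a constant, which leaves its optimal policies unchanged. We write $\Sym_d$ for the symmetric $d\times d$ matrices with the Frobenius inner product, $\succeq$ for the semidefinite order, and $\|\cdot\|$ for the operator norm.

\paragraph{The decision dimension.}
A reward is \emph{neutral} if all policies are optimal for it. Neutral rewards form a linear subspace containing the constants. Its codimension $N$ is the \emph{decision dimension}, and we assume $N\ge1$. In a finite MDP,
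\begin{equation}\label{eq:N}
N=\dim\operatorname{span}\{P(\cdot|s,a)-P(\cdot|s,a'):s\in S,\ a,a'\in A\}\le\#S-1
\end{equation}
(Lemma~\ref{lem:neutral}). Equality holds, for instance, in a connected deterministic gridworld with an action that stays in place.

A reward in a finite MDP is \emph{generic} if some deterministic policy is optimal throughout a neighborhood of it. This holds outside a finite union of hyperplanes, and whenever the optimal policy is unique.

\paragraph{Auto-regressive FB.}
For features $B\colon S\times\R^d\to\R^d$, define
\[
T_r(z)=\E[r(s)B(s,z)].
\]
A \emph{fixed point of $r$} is a solution of $T_r(z)=z$. Theorem~3.2 of \cite{CTO24} assumes that, for all $z$,
\begin{equation}\label{eq:old}
M^{\pi_z}(s,a,\dd s')=F(s,a,z)^\top B(s',z)\,\rho(\dd s'),\qquad
\pi_z(s)=\argmax_aF(s,a,z)^\top z.
\end{equation}
It concludes that at each fixed point $z$ of $r$, the policy $\pi_z$ is optimal and $Q^\star_r=F(\cdot,\cdot,z)^\top z$. Theorem~A.2 there allows an additional action-independent term $\bar m$ in the model, as in \cite{TO21}.

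Split $z$ and $B$ into $K$ blocks. The features are \emph{auto-regressive} if $B_k$ depends on $z$ only through $z_1,\dots,z_{k-1}$. The fixed point is then unique and is obtained one block at a time.

\section{Lowering the Latent Dimension of the Forward-Backward Framework}

\subsection{Stable Fixed Points as Task Encodings}

\paragraph{Intuition: stability carries information.}
The statement that $z$ is a fixed point of $r$ imposes $d$ linear equations on $r$. If $d<N$, these equations hold along a whole line of rewards for which no single policy is optimal.

The statement that $z$ is a \emph{stable} fixed point also constrains the Jacobian of $T_r$, which is again linear in $r$. For a symmetric Jacobian, stability confines $d(d+1)/2$ further linear functionals of $r$ to a cone containing no line. This does not determine their values. But optimality of a policy is itself a system of inequalities, so membership in a cone can be enough.

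\paragraph{Formal description.}
Assume that $B$ is $C^1$ in $z$, with $B$ and $\partial_zB$ bounded in $s$, locally uniformly in $z$. Write
\[
J_r(z)=\partial_zT_r(z)=\E[r(s)\,\partial_zB(s,z)].
\]
A fixed point is \emph{stable} if all eigenvalues of $J_r(z)$ have real part $<1$. Equivalently, it is exponentially attracting for the damped iteration $z\gets(1-\eta)z+\eta T_r(z)$ with small $\eta>0$. It is \emph{semistable} if all real parts are $\le1$.

\begin{definition}
Fix a splitting into $K\ge1$ blocks. We call $B$ \emph{weakly auto-regressive} if, at every fixed point of every normalized reward, $J_r(z)$ is block lower-triangular with symmetric diagonal blocks.
\end{definition}

This holds for \emph{gradient features} $B_k(s,z)=\nabla_{z_k}\Phi_k(s,z_1,\dots,z_k)$. Auto-regressive features are the case where $\Phi_k$ is linear in $z_k$. Their Jacobians are nilpotent, so their fixed points are always stable.

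\begin{definition}\label{def:second}
A \emph{second-order FB representation} on a set $Z\subset\R^d$ consists of weakly auto-regressive features $B$, deterministic policies $\pi_z$, vectors $F(s,a,z)\in\R^d$, block-diagonal matrices $G(s,a,z)\in\Sym_d$, scalars $c(s,a,z)$, and $\rho$-integrable functions $\bar m(s,z,\cdot)$, such that for all $z\in Z$ and all $s,a$,
\begin{align}
M^{\pi_z}(s,a,\dd s')&=\big[F(s,a,z)^\top B(s',z)+\tr\big(G(s,a,z)\,\partial_zB(s',z)\big)\notag\\
&\qquad+c(s,a,z)+\bar m(s,z,s')\big]\rho(\dd s'),\label{eq:model}\\
\pi_z(s)&\in\argmax_a\big\{F(s,a,z)^\top z+\tr G(s,a,z)+c(s,a,z)\big\},\label{eq:greedy}\\
G(s,a,z)&\succeq G(s,\pi_z(s),z).\label{eq:order}
\end{align}
\end{definition}

\begin{theorem}\label{thm:main}
Consider a second-order FB representation on $Z$, in any MDP. Let $z\in Z$ be a semistable fixed point of a normalized reward $r$. Then $\pi_z$ is optimal for $r$, and
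\begin{equation}\label{eq:Q}
Q^\star_r(s,a)=F(s,a,z)^\top z+\tr\big(G(s,a,z)J_r(z)\big)+c(s,a,z)+\int r\,\bar m(s,z,\cdot)\,\dd\rho.
\end{equation}

Moreover, for gradient features, maximizing $\E[r\Phi_k]-|z_k|^2/2$ over $z_k$, successively for $k=1,\dots,K$, yields a semistable fixed point. The maxima exist if each $B_k$ is bounded once $z_1,\dots,z_{k-1}$ are fixed.
\end{theorem}

When $G=0$ and $c=0$, the proof uses no assumption on $\partial_zB$, on stability or on normalization. With $\bar m=0$ as well, the hypothesis is \eqref{eq:old} and we recover the theorem of \cite{CTO24}. In general, the agent needs only $z$ in order to act: the Jacobian is not an input of the policy.

For weakly auto-regressive features in finite MDPs, the hypothesis cannot be weakened at a stable fixed point.

\begin{proposition}\label{prop:converse}
Let the MDP be finite and $B$ weakly auto-regressive. Suppose that $z$ is a stable fixed point of some normalized reward, and that a deterministic policy $\pi_z$ is optimal for all such rewards. Then \eqref{eq:model}--\eqref{eq:order} hold at $z$ for suitable $F,G,c,\bar m$.
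\end{proposition}

\paragraph{An example.}
Let $S=A$ be the unit sphere of $\R^n$, $n\ge2$, with $\rho$ uniform. The agent aims along an axis $a$, with noise:
\[
P(\dd s'|s,a)=n\,(a^\top s')^2\rho(\dd s').
\]
Here $N=n(n+1)/2-1$. Take $d=n$ and
\begin{equation}\label{eq:example}
B(s,z)=z+n\,(s^\top z)\,s-|z|^2z,\qquad \pi_z(s)=z/|z|.
\end{equation}
These cubic features give a second-order representation on $\R^n\setminus\{0\}$. Every normalized reward has a semistable fixed point, and all of these are optimal (Appendix~\ref{app:main}). The flow $\dot z=T_r(z)-z$ is a variant of Oja's rule for the top eigenvector \cite{Oja82}. The next section shows that a saving of the same order is available in every finite MDP.

\subsection{The Smallest Latent Dimension}

We first record the barrier for the existing theory. The argument is a standard one for linear information (Section~\ref{sec:related}).

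\begin{proposition}\label{prop:first}
Suppose that $z$ is a fixed point of some normalized reward, and that $\pi_z$ is optimal for all such rewards. Then $d\ge N$. In a finite MDP, linear features with $d=N$ give optimal policies for all rewards.
\end{proposition}

Thus $d\ge N$ whenever the theorem of \cite{CTO24} applies to a normalized reward, with or without $\bar m$. The same bound holds for any auto-regressive encoder that is optimal for all rewards, however its policies are obtained.

\begin{theorem}[Exact dimension for stable encodings]\label{thm:generic}
\leavevmode
\begin{enumerate}
\item[(a)] In any MDP, let $d(d+3)/2<N$. Take any $C^1$ features, any stable fixed point $z$ of a normalized reward, and any policy $\pi_z$. Then there are normalized rewards for which $z$ is a stable fixed point and $\pi_z$ is arbitrarily suboptimal.

\item[(b)] In a finite MDP, let $d(d+3)/2\ge N$. There is a second-order FB representation, with $B$ of class $C^\infty$ on $\R^d$, in which every generic normalized reward has a stable fixed point. Every stable fixed point of every normalized reward lies in $Z$, and so gives an optimal policy.

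\item[(c)] Let $\nu$ be any distribution on generic normalized rewards, and let $\delta>0$. The representation in (b) can be chosen so that the following holds with probability at least $1-\delta$ over $r\sim\nu$. The iteration
\begin{equation}\label{eq:iter}
z^{(0)}=0,\qquad z^{(n+1)}=\E[r(s)B(s,z^{(n)})]
\end{equation}
converges geometrically to a stable fixed point, and $\pi_{z^{(n)}}$ is optimal for all $n\ge\lceil N/d\rceil+1$.
\end{enumerate}
\end{theorem}

The passes in (c) compute fewer than $N+2d$ correlations with the reward in total, close to the $N$ used by linear features. Many fewer passes could not certify optimality: if $nd<N$, every reward shares its $n$-th iterate with a reward for which $\pi_{z^{(n)}}$ fails (Appendix~\ref{app:lower}).

Theorem~\ref{thm:generic} does not provide encodings for non-generic rewards, such as goal-reaching tasks with several shortest paths. Covering them costs a factor $\sqrt2$.

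\begin{theorem}[Dimension for all rewards]\label{thm:all}
Let the MDP be finite.
\begin{enumerate}
\item[(a)] There is a second-order FB representation with $d\le2\sqrt N+5$ and $B$ of class $C^\infty$ on $\R^d$, such that for \emph{every} normalized reward, all fixed points lie in $Z$ and the iteration \eqref{eq:iter} converges to a semistable one. This limit, and every other semistable fixed point, gives an optimal policy.

\item[(b)] Consider any second-order FB representation with $B$ of class $C^2$ on $\R^d$. If every normalized reward has a semistable fixed point in $Z$, then $d\ge2\sqrt N-9$.
\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}.

\subsection{Discussion}

\paragraph{What is reduced.}
The saving is in the dimension of the task encoding, which is also the number of correlations computed per pass. The linear rank of the model \eqref{eq:model} is not reduced, since the derivatives of $B$ supply the missing directions. This is why there is no conflict with the rank bound of \cite{ZJE26}. As in \cite{CTO24}, the guarantee applies to a fixed point however it was found, and our lower bounds concern guarantees of this kind.

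\paragraph{Limitations.}
For general finite MDPs, our features are assembled from countably many local pieces. We do not bound the size of a network representing them, and $d$ counts real coordinates rather than bits. The iteration in Theorem~\ref{thm:all}(a) performs an exhaustive search, with no useful time bound, and its semistable limit need not attract nearby points. The square-root lower bounds use differentiability, so they do not cover fixed points at the kinks of a ReLU network. Finally, we do not show that FB training finds second-order representations.

\section{Related Work}\label{sec:related}

FB representations \cite{TO21,TRO23} are closely related to successor features \cite{Bar17,Bor19}. The fixed-point encoding is due to \cite{CTO24}, and the term $\bar m$ to \cite{TO21}. The proof of Theorem~\ref{thm:main} is their argument with one semidefinite inequality added; our main work is in showing what this inequality makes possible. The closest result on dimension is that of \cite{ZJE26}, for features independent of $z$. Ollivier \cite{Oll25} identifies the best linear features in a strongly regularized regime. Tu et al.\ \cite{Tu26} refine $z$ iteratively at test time, with fixed features.

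The number $N$ is the MDP version of the decision-relevant dimension of a linear program. Bennouna et al.\ \cite{Ben25} show that this dimension is the least number of fixed linear measurements of the cost that determine an optimal decision. Ye et al.\ \cite{Ye26} study when the costs consistent with given measurements lie in one optimality cone. That adaptivity does not remove such linear barriers is classical in information-based complexity \cite{TWW88}. Proposition~\ref{prop:first} is an instance of these ideas.

The count $d(d+3)/2$ appears in Kuiper's bound on the ambient dimension of a smooth substantial tight immersion of a $d$-manifold; see \cite{Kui97,BK97}. Theorem~\ref{thm:generic}(a) adapts his count of first and second derivatives to non-gradient dynamics, and example \eqref{eq:example} corresponds to the Veronese embedding. Second-order conditions also certify global optimality for Burer--Monteiro factorizations \cite{BVB16,WW20} and other smooth parametrizations \cite{LKB22}. The square root in the Burer--Monteiro theory bounds the number of columns of a matrix variable, whereas ours bounds the total number of variables. To our knowledge, the constructions for arbitrary finite MDPs and the threshold $2\sqrt N$ are new.

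\section{Conclusions}

If every fixed point must be optimal, task-dependent features need as many latent dimensions as linear ones. Restricting the guarantee to stable or semistable fixed points, which loses nothing for auto-regressive features, lowers the dimension from $N$ to about $\sqrt{2N}$ for generic rewards and $2\sqrt N$ for all rewards. Whether such representations can be learned from data remains open.

\appendix

\section{Second-Order FB: Proofs and Constructions}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main} and Its Converse}\label{app:main}

Let $D_r(z)$ be the block-diagonal matrix formed by the symmetrized diagonal blocks of $I-J_r(z)$. For block-diagonal symmetric $\Gamma$, we have $\tr(\Gamma(I-J_r))=\tr(\Gamma D_r)$. The eigenvalues of a block-triangular matrix are those of its diagonal blocks. So for weakly auto-regressive $B$, a fixed point of a normalized reward is semistable if and only if $D_r(z)\succeq0$, and stable if and only if $D_r(z)\succ0$.

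\begin{lemma}\label{lem:cert}
Fix $z$ and a deterministic policy $\pi_z$ whose successor measures have densities with respect to $\rho$. There exist $F,G,c,\bar m$ satisfying \eqref{eq:model}--\eqref{eq:order} at $z$ if and only if, for each $(s,a)$, there exist $\kappa\ge0$, $f\in\R^d$ and a block-diagonal $\Gamma\succeq0$ with
\begin{equation}\label{eq:cert}
\Delta^{\pi_z}_r(s,a)=\kappa+f^\top(T_r(z)-z)+\tr(\Gamma D_r(z))\quad\text{for all normalized }r.
\end{equation}
\end{lemma}

\begin{proof}
Assume \eqref{eq:model}--\eqref{eq:order}. Let $F',G',c'$ be the values of $F,G,c$ at $a$ minus their values at $\pi_z(s)$. Integrating $r$ against \eqref{eq:model} gives
\[
\Delta^{\pi_z}_r(s,a)=-F'^\top T_r(z)-\tr(G'J_r(z))-c'.
\]
This is \eqref{eq:cert} with $f=-F'$, $\Gamma=G'$ and $\kappa=-(F'^\top z+\tr G'+c')$. The signs follow from \eqref{eq:greedy} and \eqref{eq:order}.

Conversely, assume \eqref{eq:cert}, and choose $\kappa,f,\Gamma$ to be zero when $a=\pi_z(s)$. Set $F=-f$, $G=\Gamma$ and $c=f^\top z-\tr\Gamma-\kappa$. Let $\bar m(s,z,\cdot)$ be the density of $M^{\pi_z}(s,\pi_z(s),\cdot)$. The two sides of \eqref{eq:model} then have the same integral against every normalized reward. These rewards span all bounded functions, so \eqref{eq:model} holds. The objective in \eqref{eq:greedy} equals $-\kappa$, so \eqref{eq:greedy} holds, and \eqref{eq:order} is immediate.
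\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At a semistable fixed point, the middle term of \eqref{eq:cert} vanishes and the other two are nonnegative. So $\Delta^{\pi_z}_r\ge0$ and $\pi_z$ is optimal. Integrating $r$ against \eqref{eq:model} gives \eqref{eq:Q}.

For gradient features, the first-order condition at a maximizer in $z_k$ is $z_k=\E[rB_k]$. The second-order condition says that the $k$-th block of $D_r$ is positive semidefinite. Neither depends on later blocks. If $B_k$ is bounded, then $\E[r\Phi_k]$ is Lipschitz in $z_k$ (take $\Phi_k=0$ at $z_k=0$), so the maximum is attained.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Fix $(s,a)$, and let $\mathcal A$ be the affine space of normalized rewards with $T_r(z)=z$. The affine function $r\mapsto\Delta^{\pi_z}_r(s,a)$ is nonnegative on the nonempty set $\{r\in\mathcal A:D_r(z)\succ0\}$. Hence it is nonnegative on the closure, which is $\{r\in\mathcal A:D_r(z)\succeq0\}$.

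By semidefinite duality under Slater's condition, there is $\Gamma\succeq0$ such that $\Delta^{\pi_z}_r(s,a)-\tr(\Gamma D_r(z))\ge0$ on all of $\mathcal A$. We may replace $\Gamma$ by its block-diagonal part. A nonnegative affine function on $\mathcal A$ is a constant $\kappa\ge0$. Finally, an affine function of normalized rewards that vanishes on $\mathcal A$ has the form $f^\top(T_r(z)-z)$. This gives \eqref{eq:cert}.
\end{proof}

\paragraph{Verification of example \eqref{eq:example}.}
Put $\Theta=n\E[r(s)ss^\top]$. The constant policy $u$ has gaps $\gamma(u^\top\Theta u-a^\top\Theta a)$. The map $r\mapsto\Theta$ is onto $\Sym_n$, and $r$ is neutral exactly when $\Theta$ is a multiple of $I$. Hence $N=n(n+1)/2-1$.

For normalized $r$, we have $\tr\Theta=n$ and
\[
T_r(z)-z=(\Theta-|z|^2I)z,\qquad D_r(z)=|z|^2I+2zz^\top-\Theta.
\]
Let $u=z/|z|$ and write $a=\alpha u+v$ with $v\perp u$. Since $\alpha^2+|v|^2=1$,
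\[
u^\top\Theta u-a^\top\Theta a=|z|^{-1}(|v|^2u-2\alpha v)^\top(T_r(z)-z)+v^\top D_r(z)v.
\]
This is \eqref{eq:cert} with $\Gamma=\gamma vv^\top$. A maximizer of $\frac12z^\top\Theta z-\frac14|z|^4$ is a semistable fixed point. The point $z=0$ is never semistable, because $\tr\Theta>0$.

\subsection{Neutral Rewards and the First Lower Bounds}\label{app:lower}

\begin{lemma}\label{lem:neutral}
Fix any policy $\pi$. A reward $h$ is neutral if and only if $\Delta^\pi_h=0$. If $h$ is not neutral, then for any $r$, the suboptimality of $\pi$ is unbounded on the line $r+\R h$. In a finite MDP, \eqref{eq:N} holds.
\end{lemma}

\begin{proof}
If $\Delta^\pi_h=0$, then $\pi$ is optimal and $Q^\star_h$ does not depend on the action, so all policies are optimal. Conversely, if all policies are optimal, then all actions maximize $Q^\star_h=Q^\pi_h$, so $\Delta^\pi_h=0$.

If $\Delta^\pi_h(s,a)\ne0$, then $V^\star_{r+th}(s)-V^\pi_{r+th}(s)\ge-\Delta^\pi_r(s,a)-t\Delta^\pi_h(s,a)$ is unbounded above in $t$.

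In a finite MDP, $Q^\pi_h(s,a)=\gamma\sum_{s'}P(s'|s,a)U(s')$, where $U=(I-\gamma P_\pi)^{-1}h$ and $P_\pi$ is the state transition matrix of $\pi$. So $h$ is neutral exactly when $U$ is orthogonal to the differences in \eqref{eq:N}. The map $h\mapsto U$ is a linear bijection.
\end{proof}

Since constants are neutral, the neutral rewards also have codimension $N$ among rewards of mean zero. So any fewer than $N$ linear forms vanish simultaneously at some non-neutral $h$ with $\E h=0$.

\begin{proof}[Proof of Theorem~\ref{thm:generic}(a)]
Let $z$ be a stable fixed point of $r$. Lyapunov's theorem states that all eigenvalues of a real matrix $X$ have negative real part if and only if $YX+X^\top Y\prec0$ for some $Y\succ0$. Choose such a $Y$ for $X=J_r(z)-I$. The linear map
\[
h\mapsto\big(T_h(z),\ YJ_h(z)+J_h(z)^\top Y\big)\in\R^d\times\Sym_d
\]
has rank at most $d(d+3)/2<N$. So it vanishes at a non-neutral $h$ of mean zero. For every $t$, the reward $r+th$ is normalized and has $z$ as a fixed point. The same $Y$ shows that this fixed point is stable. Apply Lemma~\ref{lem:neutral}.
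\end{proof}

\paragraph{Coordinates in a finite MDP.}
Choose $\varphi\colon S\to\R^N$ so that the kernel of $r\mapsto x_r:=\E[r\varphi]$ is the space of neutral rewards. This map sends the normalized rewards onto $\R^N$. By Lemma~\ref{lem:neutral}, for each deterministic $\pi$,
\[
\Delta^\pi_r(s,a)=\ell^\pi_{s,a}\cdot x_r
\]
for some vectors $\ell^\pi_{s,a}$ that span $\R^N$. The sets
\[
C_\pi=\{x:\ell^\pi_{s,a}\cdot x\ge0\text{ for all }s,a\}
\]
are finitely many pointed polyhedral cones covering $\R^N$. The policy $\pi$ is optimal for $r$ exactly when $x_r\in C_\pi$. The reward is generic exactly when $x_r$ lies in $\Omega:=\bigcup_\pi\operatorname{int}C_\pi$.

To define features, it is enough to give a map $T(z;x)\in\R^d$ that is affine in $x$. Indeed, the features $B(s,z)=T(z;\varphi(s))$ satisfy $T_r(z)=T(z;x_r)$ for all normalized $r$.

\begin{proof}[Proof of Proposition~\ref{prop:first}]
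Let $z$ be a fixed point of $r$. If $d<N$, some non-neutral $h$ of mean zero has $T_h(z)=0$. Then $z$ is a fixed point of every $r+th$, and Lemma~\ref{lem:neutral} gives a contradiction. For $d=N$, take $B=\varphi$ and any $\pi_z$ with $z\in C_{\pi_z}$.
\end{proof}

The remark on the number of passes follows in the same way. If $nd<N$, choose $h$ with $T_h(z^{(i)})=0$ for all $i<n$. Then all rewards $r+th$ have the same iterates up to $z^{(n)}$.

\subsection{Proof of Theorem~\ref{thm:generic}(b) and (c)}

The first step places a semidefinite cone inside an optimality cone, around a prescribed reward.

\begin{lemma}\label{lem:local}
Let $d(d+3)/2\ge N$ and $x_0\in\operatorname{int}C_\pi$. There is an affine map $(b,H)\colon\R^N\to\R^d\times\Sym_d$, with $(b,H)(x_0)=(0,I)$, having the following property. For each $\ell=\ell^\pi_{s,a}$ and each $w\in\R^d$ with $|w|\le1$, there are $\kappa\ge0$, $f\in\R^d$ and $\Gamma\succeq0$ such that
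\begin{equation}\label{eq:local}
\ell\cdot x=\kappa+f^\top(b(x)-H(x)w)+\tr(\Gamma H(x))\quad\text{for all }x\in\R^N.
\end{equation}
\end{lemma}

\begin{proof}
Since $C_\pi$ is pointed, $x_0\ne0$. Choose $\eta>0$ so that the ball of radius $\eta$ around $x_0$ lies in $C_\pi$. Then $\ell\cdot x_0\ge\eta|\ell|$.

The space $\{(b,H)\in\R^d\times\Sym_d:\tr H=0\}$ has dimension $d(d+3)/2-1\ge N-1$. Let $L$ be a linear isometry from $x_0^\perp$ into it. Write $x=\frac{1+\lambda}2x_0+y$ with $y\perp x_0$, and set
\[
(b,H)(x)=(0,\lambda I)+\Lambda Ly,\qquad\Lambda=4d/\eta.
\]
Let $\ell_\perp$ be the projection of $\ell$ onto $x_0^\perp$, and put $(f,\Gamma_0)=\Lambda^{-1}L\ell_\perp$. We have $\lambda=\tr H/d$ and $\ell\cdot y=f^\top b+\tr(\Gamma_0H)$. Hence \eqref{eq:local} holds with
\[
\kappa=\frac{\ell\cdot x_0}2,\qquad
\Gamma=\frac{\ell\cdot x_0}{2d}I+\Gamma_0+\frac{fw^\top+wf^\top}2.
\]
The last two terms of $\Gamma$ have total operator norm at most $2|\ell|/\Lambda=\eta|\ell|/(2d)$. So $\Gamma\succeq0$.
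\end{proof}

\begin{proof}[Proof of (b)]
For each $x_0\in\Omega$, the lemma gives a policy, a map $(b,H)$, and an open neighborhood
\[
U=\{x:|b(x)|<\tfrac14,\ \|H(x)-I\|<\tfrac12\}
\]
of $x_0$. Select a sequence $(\pi_j,b_j,H_j,U_j)_{j\ge1}$ of these such that the $U_j$ cover $\Omega$.

Let $\chi\ge0$ be a smooth function on $\R^d$, equal to $1$ for $|w|\le\frac12$ and positive exactly for $|w|<1$. Put $p_j=(3j,0,\dots,0)$ and
\begin{equation}\label{eq:glue}
T(z;x)=z+\sum_{j\ge1}\chi(z-p_j)\big(b_j(x)-H_j(x)(z-p_j)\big).
\end{equation}
The sum is locally finite, so $T$ is smooth in $z$ and affine in $x$. Let $Z$ be the union of the open unit balls around the $p_j$, with $\pi_z=\pi_j$ on the $j$-th ball. Use a single block.

On the $j$-th ball, write $w=z-p_j$ and $v=b_j-H_jw$. Then $T-z=\chi v$ and $J=I-\chi H_j+v\nabla\chi^\top$. Therefore
\[
v=\frac{T-z}{\chi},\qquad H_j=\frac{I-J}{\chi}+\frac{(T-z)\nabla\chi^\top}{\chi^2}.
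\]
Substituting in \eqref{eq:local} gives \eqref{eq:cert}, with matrix $\Gamma/\chi\succeq0$. At a fixed point in this ball, $v=0$, so $J$ is symmetric.

Outside $Z$, all cutoffs and their gradients vanish, so $J=I$. Thus $B$ is weakly auto-regressive, and no point outside $Z$ is a stable fixed point. By Lemma~\ref{lem:cert}, we have a second-order representation on $Z$.

Finally, let $x\in U_j$. On the ball $|w|\le\frac12$, the map $T$ reads $w\mapsto b_j+(I-H_j)w$. This is a $\frac12$-contraction of the ball into its interior, so it has a stable fixed point.
\end{proof}

\begin{proof}[Proof of (c)]
We add terms to \eqref{eq:glue} that read $d$ coordinates of $x$ per pass and then move to a suitable $p_j$. Let $n_0=\lceil N/d\rceil$. Pad $x$ with zeros and write it as $(x^1,\dots,x^{n_0})$ with $x^k\in\R^d$. Probabilities refer to the law of $x_r$ under $\nu$.

Choose a compact $X_0\subset\Omega$ of probability at least $1-\delta/2$. By the Lebesgue number lemma, there is $\beta>0$ such that each subset of $X_0$ of diameter less than $\beta$ lies in some $U_j$. Take a cubic grid in $\R^d$ of mesh less than $\beta/\sqrt{n_0d}$. Each coordinate of $x$ has at most countably many atoms, so we can translate the grid so that almost surely no $x^k$ lies on a cell boundary.

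Shrinking the relevant cells slightly, we obtain finitely many disjoint closed cubes such that
\[
X=\{x\in X_0:\text{each }x^k\text{ lies in one of the cubes}\}
\]
has probability at least $1-\delta$. Each $x\in X$ determines a word of $n_0$ cubes. For each word $u$ of length $n_0$, choose $j(u)$ such that $U_{j(u)}$ contains all points of $X$ with word $u$.

Choose $\varepsilon>0$ so that $\varepsilon C$ lies in the unit ball for each cube $C$. Give the words $v$ of length less than $n_0$ distinct centers $q_v$ among the points $(-3i,0,\dots,0)$, $i\ge1$. For the empty word, put $\Sigma_\emptyset=\{0\}$ and $y_\emptyset(x)=0$. For a word $u=vC$ of length $k\in\{1,\dots,n_0\}$, put
\[
\Sigma_u=q_v+\varepsilon C,\qquad y_u(x)=q_v+\varepsilon x^k.
\]
For a word $u$ of length $k\ge0$, put $y_u^+(x)=q_u+\varepsilon x^{k+1}$ if $k<n_0$, and $y_u^+(x)=p_{j(u)}$ if $k=n_0$.

The compact sets $\Sigma_u$ are disjoint from each other and from $\overline Z$. Take smooth functions $\chi_u\ge0$, equal to $1$ on $\Sigma_u$, whose supports are also disjoint from each other and from $\overline Z$. Add to \eqref{eq:glue} the term
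\[
\sum_u\chi_u(z)\big(y_u^+(x)-y_u(x)\big),
\]
which is affine in $x$. At a fixed point in the support of $\chi_u$, either $y_u^+(x)=y_u(x)$, or $\chi_u(z)=0$ and hence $\nabla\chi_u(z)=0$. In both cases $J=I$. So all conclusions of (b) remain true.

Let $x\in X$. By induction on $k\le n_0$, we have $z^{(k)}=y_u(x)\in\Sigma_u$, where $u$ consists of the first $k$ letters of the word of $x$. Hence $z^{(n_0+1)}=p_j$ for some $j$ with $x\in U_j$. The later iterates stay in the $j$-th ball and converge geometrically to a stable fixed point. Their common policy $\pi_j$ is optimal by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}(a)}

At a boundary point of $C_\pi$ we use two matrices, one for the directions along the face and one for the directions across it. Put $m=\lfloor2\sqrt N\rfloor+2$.

\begin{lemma}\label{lem:ties}
There are polytopes $(K_j)_{j\ge1}$ covering $\R^N$, deterministic policies $\pi_j$, and affine maps $H_j\colon\R^N\to\Sym_m$ such that:
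\begin{enumerate}
\item[(i)] $H_j(x)\succeq0$ for $x\in K_j$;
\item[(ii)] for each $\ell=\ell^{\pi_j}_{s,a}$, there are $\kappa\ge0$ and $\Gamma\succeq0$ with $\ell\cdot x=\kappa+\tr(\Gamma H_j(x))$ for all $x\in\R^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x_0\in\R^N$ and $\pi$ with $x_0\in C_\pi$. Let $E$ be the orthogonal complement of those $\ell^\pi_{s,a}$ that are orthogonal to $x_0$. Then $x_0\in E$. Put $k=\dim E$.

Let $m_1,m_2\ge1$ be the smallest sizes for which the traceless symmetric matrices have dimension at least $k$ and $N-k$, respectively. Then $m_1(m_1-1)\le2k$ and $m_2(m_2-1)\le2(N-k)$. By concavity of the square root,
\[
m_1+m_2\le1+\sqrt{2k+\tfrac14}+\sqrt{2(N-k)+\tfrac14}\le1+2\sqrt{N+\tfrac14}\le2\sqrt N+2.
\]
So $m_1+m_2\le m$. Take linear isometries $L_1$ and $L_2$ from $E$ and $E^\perp$ into these two spaces of traceless matrices. For $x=x_0+y+y'$ with $y\in E$ and $y'\in E^\perp$, set
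\[
H(x)=\diag(I+\Lambda L_1y,\ L_2y',\ I)\in\Sym_m,
\]
where the last block is padding and $\Lambda>0$ is chosen below. Decompose $\ell=\ell^\pi_{s,a}$ as $\ell_E+\ell_\perp$, and set
\[
\Gamma=\diag\big(\Lambda^{-1}(L_1\ell_E+|\ell_E|I),\ L_2\ell_\perp+|\ell_\perp|I,\ 0\big)\succeq0.
\]
Then $\tr(\Gamma H(x))=\ell\cdot(x-x_0)+m_1|\ell_E|/\Lambda$. So the identity in (ii) holds with $\kappa=\ell\cdot x_0-m_1|\ell_E|/\Lambda$. If $\ell\cdot x_0=0$, then $\ell_E=0$ and $\kappa=0$. For the finitely many other $\ell$, we have $\kappa\ge0$ once $\Lambda$ is large.

We have $H\succeq0$ on a small polytope $K\subset E$ that is a neighborhood of $x_0$ in $E$. Only finitely many subspaces $E$ occur. For each of them, countably many such polytopes cover the points $x_0$ that gave rise to it.
\end{proof}

\paragraph{The features.}
Let $d=m+3$ and $z=(w,e,u,t)\in\R^m\times\R^3$. The coordinate $t$ is a clock that runs through the $K_j$. The coordinate $e$ evaluates their defining inequalities, and $u$ accumulates violations. The block $w$ makes every suboptimal fixed point fail to be semistable.

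Write $K_j=\{x:g_{j,i}(x)\le0,\ 1\le i\le n_j\}$ with $g_{j,i}$ affine. Lay out stages $j=1,2,\dots$ along the $t$-axis. Stage $j$ consists, in order, of a \emph{reset interval}, one \emph{test interval} $I_{j,i}$ for each $i$, and a \emph{stop point} $t_j$. All intervals are closed and of length $1$. Consecutive items are at distance $4$, and the first reset interval is $[0,1]$.

For each item $I$, take a smooth $\beta_I\colon\R\to[0,1]$ that equals $1$ near $I$ and vanishes at distance $\ge1$ from $I$. Take a smooth $\sigma\colon\R\to[0,1]$ that vanishes exactly at the stop points, with $\sigma(t)\le|t-t_j|$ for all $j$. Let $\psi(v)=\exp(-1/v)$ for $v>0$, and $\psi(v)=0$ otherwise. Define $T(z;x)=(w',e',u',t')$ by
\begin{align*}
w'&=w-\sum_j\beta_{t_j}(t)H_j(x)w,&
e'&=\sum_{j,i}\beta_{I_{j,i}}(t)\,g_{j,i}(x),\\
u'&=\Big(1-\sum_{I\text{ reset}}\beta_I(t)\Big)u+\psi(e),&
t'&=t+\tfrac12\sigma(t)+\tfrac12\psi(u).
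\end{align*}
This map is smooth in $z$ and affine in $x$. Let $Z$ be the union of the hyperplanes $\{t=t_j\}$, with $\pi_z=\pi_j$ on the $j$-th one.

\paragraph{The fixed points.}
At a fixed point, $\sigma(t)=\psi(u)=0$. So $t=t_j$ for some $j$, $u\le0$, and then $e=0$. In particular, the point lies in $Z$. Since $\sigma'(t_j)=0$ and $\psi'$ vanishes on $(-\infty,0]$, the Jacobian there is
\begin{equation}\label{eq:jac}
J=\diag(I-H_j(x),\,0,\,1,\,1).
\end{equation}
It is symmetric, so $B$ is weakly auto-regressive with a single block. At every point with $t=t_j$, the top-left $m\times m$ corner of $D_r(z)$ is $H_j(x_r)$. Lemma~\ref{lem:ties}(ii) thus gives \eqref{eq:cert}, with $f=0$ and $\Gamma$ padded by zeros. So we have a second-order representation on $Z$.

\paragraph{The iteration.}
Along the orbit of $0$, we have $w=0$ and $u\ge0$. The clock moves forward by at most $1$ per step, so it visits each interval that it passes. It can converge only to a stop point.

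Suppose that at time $n$ the clock is in the reset interval of stage $j$. Then $e^{(n)}=0$, because either $n=0$ or the previous clock value was at distance more than $1$ from every test interval. Hence $u^{(n+1)}=0$. There are two cases.

If $x\notin K_j$, the clock later visits an interval $I_{j,i}$ with $g_{j,i}(x)>0$. Two steps later $u>0$, and the clock is still below $t_j$. From then on, $u$ does not decrease until the clock is within distance $1$ of the next reset interval. So the speed of the clock is bounded below, and it passes $t_j$ and reaches that reset interval.

If $x\in K_j$, then $e\le0$ and $u=0$ throughout the stage. Since $\sigma(t)\le|t-t_j|$, the clock increases to $t_j$ without crossing it. The orbit converges to $(0,0,0,t_j)$. This fixed point is semistable by \eqref{eq:jac} and Lemma~\ref{lem:ties}(i).

The $K_j$ cover $\R^N$, so the second case eventually occurs. \qed

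\subsection{Proof of Theorem~\ref{thm:all}(b)}

We show that, on a face of intermediate dimension, the two matrices used in Lemma~\ref{lem:ties} are both needed.

Choose normalized rewards $r_x$, affine in $x\in\R^N$, with $x_{r_x}=x$. Put
\[
R(z;x)=T_{r_x}(z)-z,\qquad D(z;x)=D_{r_x}(z),\qquad X_z=\{x:R(z;x)=0,\ D(z;x)\succeq0\}.
\]
The maps $R$ and $D$ are affine in $x$ and $C^1$ in $z$. By assumption the sets $X_z$, $z\in Z$, cover $\R^N$, and by Theorem~\ref{thm:main}, $X_z\subset C_{\pi_z}$. For $z\in Z$, the map $x\mapsto(R,D)(z;x)$ has an affine left inverse. This follows from \eqref{eq:cert}, because the $\ell^{\pi_z}_{s,a}$ span $\R^N$.

\paragraph{Step 1: a face.}
Some cone $C_\pi$ has full dimension. Being pointed and polyhedral, it has a face of dimension $k=\lceil N/2\rceil$. Let $O$ be the relative interior of this face and $E$ its span. The set $\mathcal T=\{(s,a):\ell^\pi_{s,a}\cdot x=0\}$ is the same for all $x\in O$, and the vectors $\ell^\pi_{s,a}$, $(s,a)\in\mathcal T$, span $E^\perp$.

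Let $\pi'$ be a deterministic policy that is optimal at some point of $O$. The set $\mathcal T$ consists of the optimal state-actions at that point, so both $\pi$ and $\pi'$ use only pairs in $\mathcal T$. If a reward $h$ has $\Delta^\pi_h=0$ on $\mathcal T$, then $V^\pi_h$ solves the Bellman equation of $\pi'$, so $\Delta^{\pi'}_h=\Delta^\pi_h$. The same holds with $\pi$ and $\pi'$ exchanged. Hence the vectors $\ell^{\pi'}_{s,a}$, $(s,a)\in\mathcal T$, also span $E^\perp$.

\paragraph{Step 2: directions across the face.}
Let $Z'=\{z\in Z:X_z\cap O\ne\emptyset\}$, and fix $z\in Z'$. Step 1 applies to $\pi_z$. For $(s,a)\in\mathcal T$, evaluate \eqref{eq:cert} at a point of $X_z\cap O$. The left side is zero, so $\kappa=0$. Let $f_z$ and $\Gamma_z$ be the sums of the coefficients $f$ and $\Gamma$ over $\mathcal T$. Then
\begin{equation}\label{eq:onE}
f_z^\top R(z;x)+\tr(\Gamma_zD(z;x))=0\quad\text{for all }x\in E.
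\end{equation}
Let $q_z$ be the rank of $\Gamma_z$, and $p_z=d-q_z$. Each matrix $\Gamma$ in the sum is positive semidefinite, so its range lies in that of $\Gamma_z$. Thus each form $\ell^{\pi_z}_{s,a}\cdot x$ with $(s,a)\in\mathcal T$ is a linear combination of the components of $R$ and the entries of the compression of $D$ to the range of $\Gamma_z$. Therefore
\begin{equation}\label{eq:across}
N-k\le d+q_z(q_z+1)/2\quad\text{for every }z\in Z'.
\end{equation}

\paragraph{Step 3: directions along the face.}
We claim that
\begin{equation}\label{eq:along}
k\le2d+p_z(p_z+1)/2\quad\text{for some }z\in Z'.
\end{equation}
Suppose instead that $p_z(p_z+1)/2\le n:=k-2d-1$ for all $z\in Z'$. Fix $z\in Z'$ and $0<\varepsilon\le1$. Consider the points $x\in E$ with $|x|\le1$ that lie in $X_{z'}$ for some $z'$ with $|z'-z|\le\varepsilon$. Implied constants below may depend on $z$, but not on $x$, $z'$ or $\varepsilon$.

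We have $R(z;x)=O(\varepsilon)$ and $D(z;x)-D(z';x)=O(\varepsilon)$. By \eqref{eq:onE}, $\tr(\Gamma_zD(z';x))=O(\varepsilon)$. The matrix $D(z';x)$ is bounded and positive semidefinite. In the decomposition of $\R^d$ into the range and the kernel of $\Gamma_z$, its first diagonal block is therefore $O(\varepsilon)$. By Cauchy--Schwarz, its off-diagonal blocks are $O(\sqrt\varepsilon)$.

So $(R,D)(z;x)$ is within $O(\sqrt\varepsilon)$ of the space of pairs $(0,H)$ with $H$ symmetric and supported on $\ker\Gamma_z$. This space has dimension $p_z(p_z+1)/2\le n$. Applying the left inverse, $x$ is within $O(\sqrt\varepsilon)$ of a fixed affine subspace of dimension at most $n$. The points $x$ under consideration can thus be covered by $O(\varepsilon^{-n/2})$ balls of radius $O(\sqrt\varepsilon)$. Their outer Lebesgue measure in $E$ is at most
\[
\mu_z\,\varepsilon^{(k-n)/2}=\mu_z\,\varepsilon^{d+1/2}
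\]
for a finite constant $\mu_z$.

For an integer $i$, let $Z_i=\{z\in Z':|z|\le i,\ \mu_z\le i\}$. This set is covered by $O_i(\varepsilon^{-d})$ balls of radius $\varepsilon$ centered in $Z_i$. So the part of the unit ball of $E$ covered by the sets $X_{z'}$, $z'\in Z_i$, has outer measure $O_i(\sqrt\varepsilon)$. Letting $\varepsilon\to0$, it is a null set. But the union of these null sets over $i$ contains $\{x\in O:|x|\le1\}$, which has positive measure in $E$. This proves \eqref{eq:along}.

\paragraph{Step 4: conclusion.}
Take $z$ as in \eqref{eq:along}. Since $2k\ge N$ and $2(N-k)\ge N-1$, inequalities \eqref{eq:across} and \eqref{eq:along} give
\[
(p_z+\tfrac12)^2\ge N-4d,\qquad(q_z+\tfrac12)^2\ge N-1-2d\ge N-4d.
\]
As $p_z+q_z=d$, it follows that $(d+1)^2\ge4(N-4d)$. Hence $(d+9)^2\ge4N$, that is, $d\ge2\sqrt N-9$. \qed

\end{document}
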